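# Conditional independence tests without a graph for the target covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests of conditional independence between a response and $t$ target covariates that condition on the sufficient statistic of a Gaussian graphical model. When both the target and the background group are larger than the sample size $n$, existing samplers need a sparse graph inside the target group. We show that this graph can be dispensed with. Only the $m$ edges between the two groups are assumed known, and dependence within each group is arbitrary. We construct a flow that preserves the sufficient statistic and use its Jacobian as an e-value. The resulting tests are valid in finite samples for every response law. When the known edges have bounded degree and the covariance is well conditioned, they attain the minimax separation rates $t^{1/4}/\sqrt{n_*}$ in $\ell_2$ and $\sqrt{\log(et)/n_*}$ in $\ell_\infty$, where $n_*=n^2/(n+m)$. The upper bounds cover linear, Lipschitz and arbitrary bounded responses. Testing thus remains possible with nearly $n^2$ confounders, in models with far more than $n^2$ unknown parameters.

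## 1 Introduction

We consider a response $Y$ and a covariate vector $X$ whose coordinates are split into a target group $\mathcal T$, of size $t$, and a background group $\mathcal S$. From $n$ i.i.d. observations we wish to test
$$H_0:\ Y\perp\!\!\!\perp X_{\mathcal T}\mid X_{\mathcal S}\tag{1.1}$$
without a model for the response.

Lin et al. (2025) do this for Gaussian covariates with unknown parameters. They resample the targets conditionally on a sufficient statistic, in a conditional randomisation test that they call MS-CRT. Their first sampler, MVN-CRT, leaves the covariance unrestricted and needs $|\mathcal S|<n$. Their second, $G$-CRT, allows a large background group. It needs a graph containing every true edge incident to $\mathcal T$, and it can move a target only if that target has fewer than $n-1$ neighbours.

The edges inside $\mathcal T$ can be much harder to specify than those between $\mathcal T$ and $\mathcal S$. For example, a few known genetic variants may act directly on each gene, while the network among the genes is unknown and possibly dense. Proposition 4 of Lin et al. (2025) tolerates weak omitted edges between the groups, but requires all edges inside $\mathcal T$ to be found with high probability.

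The safe choice is to join every pair of targets, but then $G$-CRT cannot move once $t\ge n$. Testing one target at a time does not help, because marginalising the others joins it to every background covariate adjacent to $\mathcal T$. We ask whether a valid and powerful test still exists.

Fix a set $\mathcal H\subseteq\mathcal S$ of covariates that may be adjacent to every target, and a set $\mathcal B\subseteq\mathcal T\times(\mathcal S\setminus\mathcal H)$ of $m$ further permitted edges. Our covariate model is
$$X_{\mathcal T}\mid X_{\mathcal S}\sim\mathcal N_t\big(V(a_0+AX_{\mathcal S}),\,V\big),\qquad A_{jl}=0\ \text{ unless } l\in\mathcal H\text{ or }(j,l)\in\mathcal B.\tag{1.2}$$
The vector $a_0$, the matrix $V\succ0$ and the permitted entries of $A$ are unknown and unrestricted. If $X$ is Gaussian with precision matrix $\Omega$, then $V^{-1}=\Omega_{\mathcal{TT}}$ and $A=-\Omega_{\mathcal{TS}}$. Thus (1.2) is the graphical model in which both groups are complete. We obtain three results.

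*(i) Valid tests without a sampler.* We move the target matrix along a flow that preserves the sufficient statistic. The Jacobian of this flow has conditional mean at most one under $H_0$. This gives tests of level $\alpha$ for every $n$, every parameter value in (1.2) and every response law.

*(ii) Power with nearly $n^2$ confounders.* Let
$$n_*=\frac{n^2}{n+m}.\tag{1.3}$$
When $\mathcal B$ has bounded degree and the covariance is well conditioned, the tests detect signals of order $t^{1/4}/\sqrt{n_*}$ in $\ell_2$ and $\sqrt{\log(et)/n_*}$ in $\ell_\infty$. The regression need be neither sparse nor linear.

*(iii) Matching lower bounds.* These rates are optimal for every such $\mathcal B$, even among tests that are valid only for Gaussian linear responses. We also show that ignorance of the graph inside $\mathcal T$ reduces the effective sample size from $n$ to $n_*$ even when that graph is in fact empty.

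Section 2 examines the sufficient statistic, Section 3 constructs the tests, and Section 4 gives the rates. Section 5 discusses limitations. All proofs are in the Appendix.

### 1.1 Related literature

The conditional randomisation test is due to Candès et al. (2018). Huang and Janson (2020) removed unknown covariate parameters by conditioning on sufficient statistics, and Barber and Janson (2022) developed an approximate version. MVN-CRT uses the geometry of rotation tests (Langsrud, 2005), and $G$-CRT uses the residual rotations of Lin et al. (2023).

The closest power results are those of Lin et al. (2025), which concern Gaussian linear responses. Their Theorems 1 and 2 give the rates in (ii), with $n$ in place of $n_*$, when $|\mathcal S|$ is a fraction of $n$. The $\ell_2$ upper bound there also needs $t+|\mathcal S|<n$, and the lower bounds go back to Verzelen and Villers (2010). Their Theorem 3 allows $|\mathcal S|>n$, but for a complete target group it requires $t^2=o(n)$.

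Inference on dense regression coefficients usually relies on a sparse row of the precision matrix (Zhu and Bradic, 2018; Bradic et al., 2022). Under (1.2), every row can have far more than $n$ nonzero entries. Errors of order $\sqrt{n+p}/n$ are familiar from the estimation of explained variance with $p$ covariates and *known* covariance (Dicker, 2014; Kong and Valiant, 2018). Kong and Valiant show that accurate estimation with unknown covariance needs a sample size nearly linear in $p$. Here a rate of the first kind is attained although both diagonal blocks of $\Omega$ are unknown.

The change of variables behind our validity proof is classical. It underlies the acceptance ratio of Green (1995) and the phase space contraction identities of statistical mechanics (Evans and Searles, 2002). Diaconis et al. (2013) sample from level sets of sufficient statistics, while Hao et al. (2023) and Koning (2023) construct conditional e-values by normalising over such sets. Our construction needs neither a sample nor a normalising constant. Its power analysis rests on the second order Stein identity (Bellec and Zhang, 2021).

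### 1.2 Notation

Data matrices and the response vector are written in bold. The Euclidean norm of a vector is $|\cdot|$. For matrices, and for linear maps between Euclidean spaces, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

The space $\mathfrak{so}(N)$ of antisymmetric $N\times N$ matrices carries the inner product $\langle K,K'\rangle=\frac12\operatorname{tr}(K^\top K')$, with norm $|K|$. For $u,v\in\mathbb R^N$, put $u\wedge v=uv^\top-vu^\top$. Then
$$\langle K,u\wedge v\rangle=u^\top Kv,\qquad |u\wedge v|\le|u||v|.\tag{1.4}$$

## 2 The sufficient statistic and its fibre

A sufficient statistic for (1.2) is
$$\Phi=\big(\mathbf 1^\top\mathbf X_{\mathcal T},\ \mathbf X_{\mathcal H}^\top\mathbf X_{\mathcal T},\ \mathbf X_{\mathcal T}^\top\mathbf X_{\mathcal T},\ (\mathbf X_l^\top\mathbf X_j)_{(j,l)\in\mathcal B}\big).$$
The *fibre* is the set of target matrices that give the observed value of $\Phi$ at the observed $\mathbf X_{\mathcal S}$.

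Let $Q\in\mathbb R^{n\times N}$ be a function of $\mathbf X_{\mathcal H}$ whose orthonormal columns span the orthogonal complement of $[\mathbf 1,\mathbf X_{\mathcal H}]$. We assume $N\ge2$. For Gaussian covariates, $N=n-1-|\mathcal H|$ almost surely. Put
$$x=Q^\top\mathbf X_{\mathcal T},\qquad y=Q^\top\mathbf Y,\qquad z_l=Q^\top\mathbf X_l .$$
To stay on the fibre, we must keep $(I-QQ^\top)\mathbf X_{\mathcal T}$ fixed and replace $x$ by $Ox$, where $O$ is orthogonal and
$$z_l^\top Ox_j=z_l^\top x_j\qquad\text{for all }(j,l)\in\mathcal B.\tag{2.1}$$
MVN-CRT ensures (2.1) by requiring $Oz_l=z_l$, which forces $O=I$ once there are $N$ such columns. However, (2.1) imposes only $m$ equations on a group of dimension $N(N-1)/2$.

**Proposition 1.** *Suppose that $X$ is a nondegenerate Gaussian vector, that $\mathcal B$ is a matching, and that $t\ge N$. The following hold almost surely.*

1. *If $m<N(N-1)/2$, the fibre contains a manifold of dimension $N(N-1)/2-m$ through $\mathbf X_{\mathcal T}$.*
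2. *If $m>N(N-1)/2$, the fibre is the single point $\mathbf X_{\mathcal T}$.*

This is the usual count for a rigid body held by bars (Tay, 1984). For $n\le m\ll n^2$ there is room to randomise, although neither existing sampler can use it. The count alone says nothing about power, since a fibre of high dimension can still be very small.

## 3 Tests from Jacobians

### 3.1 A flow on the fibre

Define a linear map $\mathcal A_x:\mathbb R^{\mathcal B}\to\mathfrak{so}(N)$ by
$$\mathcal A_x\lambda=\sum_{(j,l)\in\mathcal B}\lambda_{jl}\,z_l\wedge x_j .$$
Let $\mathcal O$ be the open set of $x$ for which $\mathcal A_x$ is injective. For $x\in\mathcal O$, let $\Pi_x$ be the orthogonal projection onto the range of $\mathcal A_x$, and put $P_x=I-\Pi_x$. For $w\in\mathbb R^t$, define a smooth vector field on $\mathcal O$ by
$$U_w(x;y)=Kx,\qquad K=c_N\,P_x\big((xw)\wedge y\big),\qquad c_N=\frac1{N\sqrt{N+m}}.\tag{3.1}$$
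The field preserves $x^\top x$ because $K$ is antisymmetric. It preserves each $z_l^\top x_j$ with $(j,l)\in\mathcal B$ because $z_l^\top Kx_j=\langle K,z_l\wedge x_j\rangle=0$. Among rotations with these properties, $K$ is the direction of steepest descent for $y^\top xw$.

Holding $y$ and the $z_l$ fixed, solve $\dot x(s)=U_w(x(s);y)$ starting from the observed $x$. Define
$$J_w(\tau)=\exp\int_0^\tau\operatorname{div}_xU_w(x(s);y)\,ds,\tag{3.2}$$
and put $J_w(\tau)=0$ if no solution in $\mathcal O$ exists on $[0,\tau]$. This is the Jacobian determinant of the flow. It is large when removing association between $y$ and $xw$ expands volume.

### 3.2 Three tests and their validity

Each test rejects when its statistic is at least $1/\alpha$.

1. **A specified direction.** For a fixed unit vector $w$, use $E_w=J_w(1)$.
2. **$\ell_2$ alternatives.** Split the observations into two halves. On the first, compute $D=(\operatorname{div}_xU_{e_j})_{j\in\mathcal T}$, and put $\hat w=D/|D|$, or $\hat w=e_1$ if this is undefined. Use $E_2=J_{\hat w}(1)$, computed on the second half.
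3. **$\ell_\infty$ alternatives.** With $\tau=\sqrt{\log(et)}$, use $E_\infty=(2t)^{-1}\sum_{j\in\mathcal T}\{J_{e_j}(\tau)+J_{-e_j}(\tau)\}$.

**Proposition 2.** *Assume (1.2) and $H_0$. Each $E\in\{E_w,E_2,E_\infty\}$ satisfies*
$$\mathbb E(E\mid\mathbf Y,\mathbf X_{\mathcal S},\Phi)\le1 .$$
*Hence each test has level $\alpha$, both unconditionally and conditionally on $(\mathbf Y,\mathbf X_{\mathcal S},\Phi)$.*

This is the same conditional guarantee as that of MS-CRT. It places no restriction on the law of $(Y,X_{\mathcal S})$, the eigenvalues of $V$, or the degrees in $\mathcal B$.

**Remark 1.** If $m=0$, then $\operatorname{div}_xU_w=(N-1)N^{-3/2}y^\top xw$, a scaled residual covariance. For $m>0$, the terms involving $\Pi_x$ and its derivative correct this covariance for confounding. Evaluating the field requires the solution of an $m\times m$ linear system.

## 4 Power analysis

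Throughout this section, each vertex lies in at most $\Delta$ edges of $\mathcal B$, where $\Delta\ge1$ is fixed. For $M_0>1$, let $\mathcal P(M_0)$ be the class of laws with two properties.

* $X$ is Gaussian, satisfies (1.2), and has a covariance matrix $\Sigma$ with eigenvalues in $[1/M_0,M_0]$.
* $Y=f(X_{\mathcal T},X_{\mathcal S},\varepsilon)$, where $\varepsilon$ is independent of $X$, $\operatorname{Var}(Y)\le M_0$, and $f$ is $M_0$-Lipschitz in its first argument.

The class includes linear models with dense coefficients, and $f$ need not be smooth in the background covariates.

Let $\beta_{\mathcal T}$ be the coefficient of $X_{\mathcal T}$ in the population least squares regression of $Y$ on $X$. We measure separation by
$$\nu=\Sigma_{\mathcal T\mid\mathcal H}\,\beta_{\mathcal T},\qquad \Sigma_{\mathcal T\mid\mathcal H}=\operatorname{Cov}(X_{\mathcal T}\mid X_{\mathcal H}).\tag{4.1}$$
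Under $H_0$ we have $\nu=0$. In general $|\nu|$ is within a factor $M_0$ of $|\beta_{\mathcal T}|$. When $\mathcal H=\mathcal S$, the vector $\nu$ is the one used by Lin et al. (2025).

### 4.1 Minimax rates

**Theorem 1.** *Fix $\alpha,\delta\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $(\alpha,\delta,M_0,\Delta)$, with the following property. Suppose that $n\ge n_0$, $|\mathcal H|\le n/4$ and $\log(et)\le cn_*$. Then, under every law in $\mathcal P(M_0)$:*

1. ***(Specified direction)*** *$\mathbb P(E_w\ge1/\alpha)\ge1-\delta$ if $w^\top\nu\ge C/\sqrt{n_*}$.*
2. ***($\ell_2$ separation)*** *$\mathbb P(E_2\ge1/\alpha)\ge1-\delta$ if $|\nu|\ge Ct^{1/4}/\sqrt{n_*}$.*
3. ***($\ell_\infty$ separation)*** *$\mathbb P(E_\infty\ge1/\alpha)\ge1-\delta$ if $\|\nu\|_\infty\ge C\sqrt{\log(et)/n_*}$.*

Since $|\nu|\le M_0^2$, the separation conditions in parts 2 and 3 imply $\log(et)\le cn_*$ once $C$ is large. For these parts, that assumption is therefore no restriction. All three rates are optimal.

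**Theorem 2.** *Fix $\alpha,\delta\in(0,1)$. There are positive constants $c',n_0$, depending only on $(\delta,M_0,\Delta)$, with the following property. Let $n\ge n_0$, and consider any test that has level $\alpha$ at all jointly Gaussian null laws in $\mathcal P(M_0)$. For each condition below, some jointly Gaussian law in $\mathcal P(M_0)$ satisfies it and gives the test power at most $\alpha+\delta$.*

1. ***(Specified direction)*** *For a prescribed $j\in\mathcal T$, $\nu_j=c'\min\{1,1/\sqrt{n_*}\}$. Moreover, the true graph has no edge inside $\mathcal T$, and $X_j$ is independent of all other covariates.*
2. ***($\ell_2$ separation)*** *$|\nu|=c'\min\{1,t^{1/4}/\sqrt{n_*}\}$.*
3. ***($\ell_\infty$ separation)*** *$\|\nu\|_\infty=c'\min\{1,\sqrt{\log(et)/n_*}\}$.*

Arbitrary dependence within the groups thus costs nothing in rate when $m=O(n)$. If each target has its own confounder and $m=t\ge n$, the rates become $t^{3/4}/n$ in $\ell_2$ and $\sqrt{t\log t}/n$ in $\ell_\infty$. They tend to zero exactly when $t=o(n^{4/3})$ and $t\log t=o(n^2)$, respectively.

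Part 1 of Theorem 2 isolates the cost of not knowing the graph. An analyst who knew that $\mathcal T$ had no internal edges could detect those alternatives at rate $n^{-1/2}$, using the partial correlation of $X_j$ and $Y$ given the permitted neighbours of $j$.

**Remark 2.** The following identity suggests why $n_*$ depends on $m$ alone. It is not used in the proofs. Take $\mathcal H=\emptyset$, let $I_{\mathcal T}$ be the coordinate projection onto $\mathcal T$, and let $\beta$ be the full coefficient vector. Then
$$\Sigma I_{\mathcal T}\beta=I_{\mathcal T}\Sigma\beta+\Sigma(I_{\mathcal T}\Omega-\Omega I_{\mathcal T})\Sigma\beta .$$
Both diagonal blocks of $\Omega$ cancel in the commutator, which leaves
$$\nu=\Sigma_{\mathcal TY}+\Sigma_{\mathcal{TS}}A^\top\Sigma_{\mathcal TY}-\Sigma_{\mathcal{TT}}A\Sigma_{\mathcal SY}.$$
Each coordinate of the correction has $O(m)$ terms, quadratic in the covariances, and involves no matrix inverse.

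To prove Theorem 1, we regard $y$ as a function of $x$. Since the flow preserves the Gaussian density, the second order Stein identity bounds the total divergence of its displacement. The Jacobian differentiates only in $x$, and the omitted derivative through $y$ is the signal. The result is the expansion $\log J_w(\tau)=\tau\kappa\,w^\top\nu+O_{\mathbb P}(\tau^2)$ with $\kappa\asymp\sqrt{n_*}$.

### 4.2 Arbitrary bounded responses

For a bounded response, the Lipschitz condition can be removed. Pair the observations, and replace each pair $(X,Y),(\tilde X,\tilde Y)$ by
$$X'=(X+\tilde X)/\sqrt2,\qquad Y'=Y+\zeta,\tag{4.2}$$
where $\zeta$ is an independent standard normal variable.

**Corollary 1.** *Applied to the observations (4.2), the three tests have level $\alpha$ under (1.2). Suppose in addition that $X$ is as in $\mathcal P(M_0)$, that $|\mathcal H|\le n/9$, and that $Y\in[0,1]$ has an arbitrary conditional law given $X$. Then the conclusions of Theorem 1 hold, with different constants.*

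This covers binary responses and bounded transformations of any response.

## 5 Discussion

When the edges between the two groups are known and have bounded degree, the dependence within each group can be left unspecified. The price is the factor $1+m/n$ in sample size, and no valid test avoids it.

Our results have several limitations. The tests use Markov's inequality and are conservative, and we have not optimised constants or studied numerical performance. Proposition 2 concerns the exact flow, so an implementation must control integration error. The tests detect alternatives through the linear coefficient $\beta_{\mathcal T}$ of the chosen response. For $m>0$, the $\ell_\infty$ upper bound concerns $\nu$, and we do not claim it for $\Sigma_{\mathcal T\mid\mathcal S}\beta_{\mathcal T}$. It also remains open whether the same rates are attainable when $\mathcal B$ is unknown or has growing degree.

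## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 259–281.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50, 2514–2544.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 1864–1903.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* 50, 615–639.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Statist. Soc. B* 80, 551–577.

Diaconis, P., Holmes, S. and Shahshahani, M. (2013). Sampling from a manifold. arXiv:1206.6913.

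Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101, 269–284.

Evans, D. J. and Searles, D. J. (2002). The fluctuation theorem. *Adv. Phys.* 51, 1529–1585.

Golub, G. H. and Pereyra, V. (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10, 413–432.

Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82, 711–732.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53, 217–288.

Hao, Y., Grünwald, P., Lardy, T., Long, L. and Adams, R. (2023). E-values for k-sample tests with exponential families. arXiv:2303.00471.

Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* 48, 3021–3042.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

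Koning, N. W. (2023). Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.* 15, 53–60.

Lin, X., Li, W., Tian, F. and Huang, D. (2023). Goodness-of-fit tests for high-dimensional Gaussian graphical models via exchangeable sampling. arXiv:2312.01815.

Lin, X., Xie, J., Tian, F. and Huang, D. (2025). Multivariate conditional randomisation tests with unknown covariate parameters. arXiv:2504.06685, version of 26 November 2026.

Tay, T.-S. (1984). Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space. *J. Combin. Theory Ser. B* 36, 95–112.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Verzelen, N. and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. *Ann. Statist.* 38, 704–752.

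Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. *Electron. J. Statist.* 12, 3312–3364.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

The matrix $x$ and the columns $z_l$ have a joint density. In particular, $x$ has rank $N$ almost surely, so $O\mapsto Ox$ identifies the fibre with the orthogonal solutions of (2.1).

By (1.4), the differential of $O\mapsto(z_l^\top Ox_j)_{\mathcal B}$ at the identity is the adjoint $\mathcal A_x^*$. Suppose $m<N(N-1)/2$. The polynomial $\det(\mathcal A_x^*\mathcal A_x)$ is nonzero when the pairs $(z_l,x_j)$ are distinct pairs of coordinate vectors $(e_a,e_b)$ with $a<b$. It is therefore nonzero almost surely, and part 1 follows from the implicit function theorem.

For part 2, consider the semialgebraic set of all $(O,(z_l,x_j)_{\mathcal B})$ that satisfy (2.1) with $O\ne I$. For fixed $O\neq I$, each equation defines a proper algebraic subset of its own copy of $\mathbb R^{2N}$. The whole set thus has dimension at most $N(N-1)/2+(2N-1)m<2Nm$. Its projection onto $\mathbb R^{2Nm}$ has Lebesgue measure zero. ∎

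### A.2 Proof of Proposition 2

Given $\mathbf X_{\mathcal S}$, the matrix $x$ is independent of $(I-QQ^\top)\mathbf X_{\mathcal T}$ and has density
$$\gamma(x)\propto\exp\Big\{-\tfrac12\operatorname{tr}(V^{-1}x^\top x)+\sum_{(j,l)\in\mathcal B}A_{jl}\,z_l^\top x_j\Big\}.\tag{A.1}$$
Under $H_0$, this remains its density when we condition on $\mathbf Y$, $\mathbf X_{\mathcal S}$ and $(I-QQ^\top)\mathbf X_{\mathcal T}$.

The set $\mathcal O_\tau$ of starting points whose solution exists on $[0,\tau]$ is open. The flow map $\phi_\tau$ is a diffeomorphism from $\mathcal O_\tau$ onto its image, and its Jacobian determinant is (3.2) by Liouville's formula. It preserves both $\Phi$ and $\gamma$. For every nonnegative function $g$ of $\Phi$,
$$\int g\gamma J_w(\tau)\,dx=\int_{\mathcal O_\tau}\{(g\gamma)\circ\phi_\tau\}J_w(\tau)\,dx=\int_{\phi_\tau(\mathcal O_\tau)}g\gamma\,dx\le\int g\gamma\,dx .$$
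This proves the claim for $E_w$ and, by averaging, for $E_\infty$. For $E_2$, condition also on the first half of the sample. Then $\hat w$ is fixed, and $\Phi$ is determined by the statistic of the second half. Markov's inequality gives the level. ∎

### A.3 Proof of Theorem 1

We state an expansion of the Jacobian, deduce the theorem from it, and then prove the expansion using two further lemmas. The constants $c$ and $C$ may change from line to line. They depend only on the fixed parameters of the statement being proved.

#### A.3.1 Auxiliary results

**(F1)** Let $G$ be an $a\times d$ standard Gaussian matrix and let $s>0$. For a fixed matrix $S$, with probability at least $1-e^{-s^2/2}$,
$$\|GS\|_{\rm op}\le\|S\|_F+(\sqrt a+s)\|S\|_{\rm op}$$
(Halko et al., 2011, Propositions 10.1 and 10.3). With probability at least $1-2e^{-s^2/2}$, all unit vectors $v$ satisfy $\big||Gv|-\sqrt a\big|\le\sqrt d+s$ (Vershynin, 2012, Corollary 5.35).

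**(F2)** Let $T_b$ be independent positive semidefinite $m\times m$ matrices with $\|T_b\|_{\rm op}\le\rho$ and $\sum_b\mathbb ET_b\succeq\mu I$. Then $\sum_bT_b\succeq\mu I/2$ with probability at least $1-me^{-\mu/(8\rho)}$ (Tropp, 2012, Theorem 1.1).

**(F3)** Let $\gamma$ be a Gaussian density with precision matrix $\Theta$, and let $W$ be a bounded Lipschitz vector field with derivative $W'$. Then
$$\int(\operatorname{div}W+\langle\nabla\log\gamma,W\rangle)^2\gamma=\int\{W^\top\Theta W+\operatorname{tr}(W'W')\}\gamma\le\int\{\|\Theta\|_{\rm op}|W|^2+\|W'\|_F^2\}\gamma .$$
This is the identity of Bellec and Zhang (2021) after an affine change of variables.

#### A.3.2 The expansion and deduction of the theorem

Put $\kappa=c_NN^2=N/\sqrt{N+m}$. If $N\ge n/3$, then $\kappa\ge\sqrt{n_*}/3$.

**Lemma 1.** *Fix $\delta\in(0,1)$. There are $c,C,n_0$ such that the following holds under every law in $\mathcal P(M_0)$ when $n\ge n_0$, $N\ge n/3$ and $\log(et)\le cn_*$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\delta$. For each unit vector $w$ there is an event $\mathcal G_w\subseteq\mathcal G$ with $\mathbb P(\mathcal G\setminus\mathcal G_w)\le2e^{-N}$ such that, for $1\le\tau\le\sqrt{\log(et)}$,*
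$$\mathbb E\big[(\operatorname{div}_xU_w-\kappa w^\top\nu)^2;\ \mathcal G_w\big]\le C,\tag{A.2}$$
$$\mathbb E\big[(\log J_w(\tau)-\tau\kappa w^\top\nu)^2;\ \mathcal G_w\big]\le C\tau^4.\tag{A.3}$$

*Proof of Theorem 1.* Apply Lemma 1 with $\delta/8$ in place of $\delta$. For large $n$ it applies to the full sample and to each half, since splitting changes $n_*$ by a bounded factor. By (A.3) and Markov's inequality, there is $C_1$ such that, for each fixed $w$ and $\tau$,
$$\log J_w(\tau)\ge\tau\kappa w^\top\nu-C_1\tau^2\tag{A.4}$$
with probability at least $1-\delta/2$. Taking $\tau=1$ proves part 1.

For part 3, choose $w=\pm e_j$ with $w^\top\nu=\|\nu\|_\infty$, and take $\tau^2=\log(et)$. When the separation constant is large, the right side of (A.4) is at least $\log(2t/\alpha)$. Then $E_\infty\ge1/\alpha$.

For part 2, write $D=\kappa\nu+\Xi$ on the first half. The field is linear in $w$, so $w^\top D=\operatorname{div}_xU_w$. Apply (A.2) to $w=e_1,\dots,e_t$ and to $w=\nu/|\nu|$. Since $t\le e^{cn}$ with $c$ small, $2(t+1)e^{-N}\to0$. Hence, with probability at least $1-\delta/2$,
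$$|\Xi|\le C_2\sqrt t,\qquad|\nu^\top\Xi|\le C_2|\nu| .$$
Put $r=\kappa|\nu|$. If $r\ge2C_2$, then on this event
$$\kappa\,\hat w^\top\nu\ge\frac{r(r-C_2)}{r+C_2\sqrt t}\ge\min\Big\{\frac r4,\frac{r^2}{4C_2\sqrt t}\Big\}.$$
The right side exceeds any prescribed constant when $r/t^{1/4}$ is large enough. Now apply (A.4) to the second half, conditionally on $\hat w$. ∎

#### A.3.3 Bounds for the vector field

Let $\partial$ be the set of targets incident to $\mathcal B$. Let $z$ be the matrix of those columns $z_l$ for which $l$ is incident to $\mathcal B$. Both $x_\partial$ and $z$ have at most $m$ columns. The $N$ rows of $(x,z)$ are i.i.d. centred Gaussian vectors. Their covariance is the conditional covariance given $X_{\mathcal H}$, so its eigenvalues lie in $[1/M_0,M_0]$.

**Lemma 2.** *There are $c_0,c,C>0$ such that, if $m\log N\le c_0N^2$, then with probability at least $1-C/N$ we have $|\mathcal A_x\lambda|\ge cN|\lambda|$ for all $\lambda$.*

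*Proof.* We may assume that $m\ge1$ and that $N$ is large. Let $r_1,\dots,r_N\in\mathbb R^d$ be the rows of $(x_\partial,z)$, where $d\le2m\le2N^2$. Associate with $\lambda$ the antisymmetric $d\times d$ matrix $\Lambda$ whose only nonzero entries are $\Lambda_{lj}=\lambda_{jl}=-\Lambda_{jl}$. Then $(\mathcal A_x\lambda)_{ab}=r_a^\top\Lambda r_b$.

Let $R$ be the matrix of the first $N_0=\lfloor N/2\rfloor$ rows. For $b>N_0$, define $S_b$ by $S_b\lambda=\Lambda r_b$, and put $T_b=S_b^\top R^\top RS_b$. These matrices are i.i.d. given $R$, and
$$|\mathcal A_x\lambda|^2=\sum_{a<b}(r_a^\top\Lambda r_b)^2\ge\sum_{b>N_0}\lambda^\top T_b\lambda .\tag{A.5}$$

The degree bound gives $\|S_b\|_{\rm op}^2\le2\Delta\|r_b\|_\infty^2$ and $\|S_b\|_F^2\le\Delta|r_b|^2$. With probability at least $1-N^{-3}$, we have $\|r_b\|_\infty^2\le C\log N$ and $|r_b|^2\le C(m+\log N)$. Applying (F1) conditionally on $r_b$, with $s=\sqrt N$, yields
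$$\mathbb P(\|T_b\|_{\rm op}>\rho)\le N^{-2},\qquad\rho=C(m+N\log N).$$
By Markov's inequality and (F1), the matrix $R$ has both of the following properties, except with probability $12N^{-2}+2de^{-cN}$.

* $\mathbb P(\|T_b\|_{\rm op}>\rho\mid R)\le1/12$.
* $|Rv|^2\ge cN|v|^2$ whenever $v$ is supported on the $\mathcal B$-neighbours of a single vertex.

Fix such an $R$. Each column of $\Lambda$ is supported on the neighbours of one vertex, so
$$\mathbb E(\lambda^\top T_b\lambda\mid R)\ge M_0^{-1}\|R\Lambda\|_F^2\ge cN|\lambda|^2 .$$
Given $R$, the variable $\lambda^\top T_b\lambda$ is a nonnegative Gaussian quadratic form. Its second moment is at most three times its squared mean. By Cauchy–Schwarz, the event $\{\|T_b\|_{\rm op}>\rho\}$ therefore carries at most half of its mean.

We can thus apply (F2) to $T_b\mathbf 1\{\|T_b\|_{\rm op}\le\rho\}$ with $\mu=cN^2$. For small $c_0$ and large $N$ we have $\mu/(8\rho)\ge3\log N$, so the failure probability is at most $1/N$. The claim follows from (A.5). ∎

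For a unit vector $w$ and $L\ge1$, call $x$ *$L$-regular* if
$$\|x\|_{\rm op}\le L\sqrt{N+m},\qquad|xw|\le L\sqrt N,\qquad|\mathcal A_x\lambda|\ge N|\lambda|/L\ \text{ for all }\lambda .$$

**Lemma 3.** *Suppose that $t\le m+1$, $m\le N^2$, $\|z\|_{\rm op}\le L\sqrt{N+m}$ and $\max_l|z_l|\le L\sqrt N$. There are $c_1,C>0$, depending only on $(L,\Delta)$, with the following property. Every $x$ within Frobenius distance $c_1\sqrt N$ of an $L$-regular matrix lies in $\mathcal O$ and satisfies, for all $v\in\mathbb R^N$,*
$$\|U_w(x;v)\|_F\le\frac{C|v|}{\sqrt N},\qquad\|\partial_xU_w(x;v)\|_{\rm op}\le\frac{C|v|}N,\qquad\|\partial_xU_w(x;v)\|_F\le\frac{C|v|}{\sqrt N}.\tag{A.6}$$

*Proof.* For $\xi\in\mathbb R^{N\times t}$, write $\mathcal A_\xi\lambda=\sum_j\zeta_j\wedge\xi_j$ with $\zeta_j=\sum_l\lambda_{jl}z_l$. Then
$$\sum_j|\zeta_j|^2\le\Delta L^2N|\lambda|^2,\qquad\|\mathcal A_\xi\|_{\rm op}\le L\sqrt{\Delta N}\,\|\xi\|_F .\tag{A.7}$$
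With $c_1=1/(2L^2\sqrt\Delta)$, every $x$ in the statement is therefore $2L$-regular.

By linearity we may take $|v|=\sqrt N$. Put $K_0=(xw)\wedge v$ and $K=c_NP_xK_0$. Then $|K_0|\le CN$ and $|K|\le C/\sqrt{N+m}$. The first bound follows from $\|Kx\|_F\le\sqrt2|K|\,\|x\|_{\rm op}$.

Let $\mathcal A_x^+=(\mathcal A_x^*\mathcal A_x)^{-1}\mathcal A_x^*$ and $\lambda=\mathcal A_x^+K_0$. Then $\|\mathcal A_x^+\|_{\rm op}\le C/N$ and $|\lambda|\le C$. By the formula for the derivative of a projection (Golub and Pereyra, 1973), the derivative of $P_xK_0$ in the direction $\xi$ is
$$P_x\{(\xi w)\wedge v\}-P_x\mathcal A_\xi\lambda-(\mathcal A_x^+)^*\mathcal A_\xi^*P_xK_0 .\tag{A.8}$$
As a linear map of $\xi$, each term has operator norm at most $C\sqrt N$, by (1.4) and (A.7). Each also has Frobenius norm at most $CN$:

* The first map has rank at most $N$.
* The squared Frobenius norm of the second is at most $\sum_{i,j}|\zeta_j\wedge e_i|^2\le CN^2$.
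* For the third, put $K_1=P_xK_0$, so that $(\mathcal A_\xi^*K_1)_{jl}=z_l^\top K_1\xi_j$. Its squared Frobenius norm is at most
$$\frac C{N^2}\sum_{(j,l)\in\mathcal B}|K_1z_l|^2\le\frac{C}{N^2}|K_1|^2\|z\|_{\rm op}^2\le C(N+m)\le CN^2 .$$

The derivative of $U_w$ is $K\xi$ plus (A.8) multiplied on the right by $c_Nx$, and $c_N\|x\|_{\rm op}\le C/N$. The map $\xi\mapsto K\xi$ has operator norm at most $C/\sqrt N$ and Frobenius norm $\sqrt{2t}\,|K|\le C$. This proves the other two bounds. ∎

#### A.3.4 Proof of Lemma 1

**Step 1: The events.** We first check the hypothesis of Lemma 2. If $m\le N$, it holds for large $N$. If $m>N$, then $t\ge m/\Delta>N/\Delta$, so $m\log N\le Cm\log(et)\le CcN^2$. It therefore holds when $c$ is small.

For a constant $L$, let $\mathcal G$ be the event on which:

* $y$ and all columns of $(x_\partial,z)$ have norm at most $L\sqrt N$;
* $x_\partial$ and $z$ have operator norm at most $\frac L2\sqrt{N+m}$;
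* $|\mathcal A_x\lambda|\ge N|\lambda|/L$ for all $\lambda$.

We have $\mathbb E|y|^2\le nM_0$. Together with (F1) and Lemma 2, this gives $\mathbb P(\mathcal G)\ge1-\delta$ for large $L$ and $n$.

Let $w'$ be the unit vector along the component of $w$ outside $\partial$, omitted if that component is zero. Let $\mathcal G_w$ be the subset of $\mathcal G$ on which $|xw|$ and $|xw'|$ are at most $\frac L2\sqrt N$. For large $L$, (F1) gives $\mathbb P(\mathcal G\setminus\mathcal G_w)\le2e^{-N}$.

**Step 2: Reduction to at most $m+1$ targets.** Let $B$ have the orthonormal columns $e_j$, $j\in\partial$, and $w'$. The matrix $K$ in (3.1) depends on $x$ only through $xB$, and $\operatorname{tr}K=0$. Hence $xB$ follows the flow built from the reduced targets $B^\top X_{\mathcal T}$, and both flows have the same divergence and Jacobian.

We check that the reduced model has the same form. Put $V_0=B^\top VB$ and $\Gamma=VBV_0^{-1}$. Let $A'$ consist of the columns of $A$ outside $\mathcal H$. Since $A'=BB^\top A'$,
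$$V_0^{-1}B^\top VA'=B^\top A',\qquad(I-\Gamma B^\top)VA'=0 .$$
The first identity shows that the reduced targets satisfy (1.2) with the same $\mathcal H$ and $\mathcal B$. By the second, Gaussian regression gives
$$X_{\mathcal T}=\Gamma B^\top X_{\mathcal T}+(\text{an affine function of }X_{\mathcal H})+\varepsilon',$$
where $\varepsilon'$ is independent of $(B^\top X_{\mathcal T},X_{\mathcal S})$. Absorb $\varepsilon'$ into $\varepsilon$. As $\|\Gamma\|_{\rm op}\le M_0^2$, the reduced law lies in $\mathcal P(M_0^3)$.

The reduced least squares coefficient is $V_0^{-1}B^\top V\beta_{\mathcal T}=\Gamma^\top\beta_{\mathcal T}$. By the last display, the reduced signal vector is
$$\operatorname{Cov}(B^\top X_{\mathcal T}\mid X_{\mathcal H})\Gamma^\top\beta_{\mathcal T}=\operatorname{Cov}(B^\top X_{\mathcal T},X_{\mathcal T}\mid X_{\mathcal H})\beta_{\mathcal T}=B^\top\nu .$$
So $w^\top\nu$ is unchanged. From now on we assume $t\le m+1$. On $\mathcal G_w$, the matrix $x$ is then $L$-regular and Lemma 3 applies.

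**Step 3: The response as a function of $x$.** Condition on $\mathbf X_{\mathcal S}$, $(I-QQ^\top)\mathbf X_{\mathcal T}$ and the noise variables $\varepsilon_i$. Then $x$ has the density (A.1), and $y=y(x)$ is a $C$-Lipschitz function of $x$.

Let $q_i=Q^\top e_i$, so that $\sum_iq_iq_i^\top=I_N$. Let $g_i$ be the gradient of $f$ in its first argument at observation $i$. It exists almost surely, and $|g_i|\le C$. The derivative of $y(x)$ is $y'[\xi]=\sum_iq_i\,(q_i^\top\xi g_i)$. Define
$$Z=-\operatorname{tr}\{U_w(x;\cdot)\circ y'\}=-\sum_iq_i^\top U_w(x;q_i)g_i=c_N\sum_i\big\langle P_x(q_i\wedge xw),\,q_i\wedge xg_i\big\rangle.\tag{A.9}$$
By the chain rule, the field $\bar U(x)=U_w(x;y(x))$ satisfies
$$\operatorname{div}_xU_w=\operatorname{div}\bar U+Z .\tag{A.10}$$

**Step 4: Expansion along the flow.** Let $\mathcal K$ be the set of $x$ for which $\mathcal G_w$ holds under this conditioning. We may assume that it is nonempty. Consider a starting point within distance $2$ of $\mathcal K$, so that $|y(x)|\le C\sqrt N$.

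By (A.6), the flow has speed at most $C$ while it is within distance $c_1\sqrt N$ of $\mathcal K$. Since $\tau\le\sqrt{cn}$ with $c$ small, it stays in that region up to time $\tau$. Its displacement $W(x;y)=x(\tau)-x$ satisfies $\|W\|_F\le C\tau$.

Let $M_s$ be the derivative of $x(\tau)$ with respect to $x(s)$, with $y$ held fixed. The variational equation and (A.6) give
$$\|M_s-I\|_{\rm op}\le e^{C\tau/\sqrt N}-1\le\tfrac12,\qquad\|M_s-I\|_F\le C\tau,\qquad\partial_yW=\int_0^\tau M_s\,U_w(x(s);\cdot)\,ds .$$
The map $U_w(x(s);\cdot)$ has rank at most $N$, so its Frobenius norm is at most $C$ by (A.6). Thus $\|\partial_yW\|_F\le C\tau$.

Integrating the second bound of (A.6) along the path gives $\|U_w(x(s);\cdot)-U_w(x;\cdot)\|_{\rm op}\le Cs/N$. This difference also has rank at most $N$, so its nuclear norm is at most $Cs$. Consequently,
$$\|\partial_yW-\tau U_w(x;\cdot)\|_*\le\int_0^\tau\big\{\|M_s-I\|_F\|U_w(x(s);\cdot)\|_F+Cs\big\}\,ds\le C\tau^2 .\tag{A.11}$$

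We have $\partial_xW=M_0'-I$, where $M_0'$ denotes $M_s$ at $s=0$. For complex $|\lambda|\le1/2$, $|\log(1+\lambda)-\lambda|\le|\lambda|^2$. Summing over eigenvalues and using Schur's inequality,
$$|\log J_w(\tau)-\operatorname{tr}\partial_xW|\le\|\partial_xW\|_F^2\le C\tau^2 .$$
Put $\bar W(x)=W(x;y(x))$. Its derivative $\partial_xW+\partial_yW\circ y'$ has Frobenius norm at most $C\tau$. Taking traces and using (A.11) gives
$$|\log J_w(\tau)-\operatorname{div}\bar W-\tau Z|\le C\tau^2 .\tag{A.12}$$

**Step 5: The total divergences.** Let $\chi(x)=\{1-\operatorname{dist}(x,\mathcal K)\}_+$. The field $\chi\bar W$, extended by zero, is Lipschitz. Both it and its derivative have Frobenius norm at most $C\tau$. Almost everywhere on $\mathcal K$, we have $\chi=1$ and $\nabla\chi=0$. By (F3),
$$\int_{\mathcal K}\big(\operatorname{div}\bar W+\langle\nabla\log\gamma,\bar W\rangle\big)^2\gamma\le C\tau^2 .$$
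The function $\log\gamma$ is quadratic with bounded Hessian, and $\gamma(x+\bar W)=\gamma(x)$. Hence $|\langle\nabla\log\gamma,\bar W\rangle|\le C\tau^2$.

The same argument applies to $\bar U$. This field and its derivative have Frobenius norm at most $C$ near $\mathcal K$, and $\langle\nabla\log\gamma,\bar U\rangle=0$. Using (A.10) and (A.12), and removing the conditioning, we obtain
$$\mathbb E[(\operatorname{div}_xU_w-Z)^2;\mathcal G_w]\le C,\qquad\mathbb E[(\log J_w(\tau)-\tau Z)^2;\mathcal G_w]\le C\tau^4 .\tag{A.13}$$

**Step 6: The signal.** Put $u=xw$ and $\beta=\beta_{\mathcal T}$. The $g_i$ are i.i.d., and Stein's lemma gives $\mathbb Eg_i=\beta$. Substituting $P_x=I-\Pi_x$ in (A.9) yields
$$\begin{aligned}\frac{Z-\kappa w^\top\nu}{c_N}={}&N(u^\top x\beta-Nw^\top\nu)+u^\top x\Big(\sum_i|q_i|^2g_i-N\beta\Big)\\&-\sum_i(q_i^\top u)(q_i^\top xg_i)-\sum_i\langle\Pi_x(q_i\wedge u),q_i\wedge xg_i\rangle .\end{aligned}$$
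We show that each of the four terms has $L^2$ norm at most $CN\sqrt{N+m}=C/c_N$ on $\mathcal G_w$.

*First term.* The variable $u^\top x\beta$ is a sum of $N$ i.i.d. terms with mean $w^\top\nu$ and bounded variance. The $L^2$ norm of the first term is thus at most $CN^{3/2}$.

*Second term.* On $\mathcal G_w$ we have $|x^\top u|\le C\sqrt{N(N+m)}$. The matrix $QQ^\top$ is a uniformly distributed projection of rank $N$ in $\mathbf 1^\perp$. So $|q_i|^2$ is $1-1/n$ times a $\mathrm{Beta}(N/2,|\mathcal H|/2)$ variable, and is constant if $\mathcal H=\emptyset$. It has mean $N/n$ and variance at most $1/n$. Therefore
$$\sum_i|q_i|^2g_i-N\beta=\sum_i\Big(|q_i|^2-\frac Nn\Big)g_i+\frac Nn\sum_i(g_i-\beta)$$
has $L^2$ norm at most $C\sqrt N$.

*Third term.* By Cauchy–Schwarz, its absolute value is at most $C|u|\,\|x\|_F$. On $\mathcal G_w$, this is at most $CN\sqrt{N+m}$ because $\|x\|_F\le\sqrt N\|x\|_{\rm op}$.

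*Fourth term.* On $\mathcal G_w$, every $K$ satisfies $|\Pi_xK|\le(L/N)|\mathcal A_x^*K|$. Since $\sum_iq_iq_i^\top=I$,
$$\begin{aligned}\sum_i|\Pi_x(q_i\wedge u)|^2&\le\frac C{N^2}\sum_{(j,l)\in\mathcal B}\big|(x_j^\top u)z_l-(z_l^\top u)x_j\big|^2\\&\le\frac CN\big(|x^\top u|^2+|z^\top u|^2\big)\le C(N+m).\end{aligned}$$
Next write $x=\sum_kq_kR_k^\top$, where $R_k$ is the target vector of observation $k$ minus its conditional mean given the covariates in $\mathcal H$. As $q_i\wedge q_i=0$,
$$q_i\wedge xg_i=q_i\wedge\sum_{k\ne i}(R_k^\top g_i)\,q_k .$$
Given $\mathbf X_{\mathcal H}$ and $g_i$, the scalars $R_k^\top g_i$ with $k\ne i$ are independent and centred, with bounded variance. Hence $\sum_i\mathbb E|q_i\wedge xg_i|^2\le CN^2$. Cauchy–Schwarz now gives the required bound.

It follows that $\mathbb E[(Z-\kappa w^\top\nu)^2;\mathcal G_w]\le C$. Together with (A.13), this proves (A.2) and (A.3). ∎

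### A.4 Proof of Theorem 2

We use the standard comparison of mixtures. The alternatives add to the targets a hidden variable that is correlated with the response noise but hard to predict from the rest of the data.

Let $k=\lfloor m/(2\Delta)\rfloor$, and suppose first that $k\ge n$. Then $n^2/k\le Cn_*$. By König's edge colouring theorem, $\mathcal B$ contains a matching with at least $2k$ edges. Choose $k$ of them, avoiding the prescribed target $j$ in part 1.

Let $X_{(0)}\in\mathbb R^k$ and $Z\in\mathbb R^k$ be the matched target and background covariates. Let $X_{(1)}$ collect the other $t_1\ge t/2$ targets. All remaining background covariates are independent standard normals.

**Construction.** Let $Z$, $\xi\in\mathbb R^k$ and $\eta\in\mathbb R$ be independent and standard normal. For a small constant $a>0$ and $u\in\mathbb R^k$, put
$$X_{(0)}=aZ+\xi,\qquad Y=au^\top Z+\eta,\qquad F=u^\top X_{(0)}-a^2\eta .$$
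For a unit vector $v\in\mathbb R^{t_1}$, a small $h\ge0$ and $s_0=1+a^2+a^4$, put
$$X_{(1)}=hFv+\xi',\qquad\xi'\sim\mathcal N(0,I-s_0h^2vv^\top),\tag{A.14}$$
with $\xi'$ independent of everything else.

Since $\eta$ is independent of $(Z,X_{(0)})$, the covariate density factorises as $p(Z)\,p(X_{(0)}\mid Z)\,p(X_{(1)}\mid X_{(0)})$. Thus (1.2) holds. If $|u|\le2$, the covariance of $(X,Y)$ is within $C(a+h)$ of the identity in operator norm. The law therefore lies in $\mathcal P(M_0)$ for small $a$ and $h$. It satisfies $H_0$ when $h=0$.

To compute $\nu$, let $R=v^\top X_{(1)}-hu^\top X_{(0)}=-ha^2\eta+v^\top\xi'$. This variable is independent of $Z$, of $X_{(0)}$, and of the part of $X_{(1)}$ orthogonal to $v$. Hence $\mathbb E(Y\mid X)=au^\top Z-ha^2R/\operatorname{Var}(R)$, and
$$\nu=-ha^2\,(0,v).\tag{A.15}$$

**The hidden variable given the data.** Give $u$ the prior $\mathcal N(0,I/k)$, for which $\mathbb P(|u|>2)\le e^{-n/2}$. Let $\mathcal D=(\mathbf Z,\mathbf X_{(0)},\mathbf Y)$. Its law does not depend on $(h,v)$. Given $(\mathbf Z,\mathbf X_{(0)})$, the $n$-vectors $\mathbf F$ and $\mathbf Y$ are jointly Gaussian and centred, with
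$$\operatorname{Cov}(\mathbf F)=\frac{\mathbf X_{(0)}\mathbf X_{(0)}^\top}k+a^4I,\quad\operatorname{Cov}(\mathbf F,\mathbf Y)=\frac{a\mathbf X_{(0)}\mathbf Z^\top}k-a^2I,\quad\operatorname{Cov}(\mathbf Y)=\frac{a^2\mathbf Z\mathbf Z^\top}k+I .$$
Put $\omega=\sqrt{n/k}\le1$, and apply (F1) to the $k\times2n$ matrix $(\mathbf Z^\top,\boldsymbol\xi^\top)$. On an event determined by $\mathcal D$, of probability at least $1-Ce^{-n/2}$, we have $|\mathbf Y|^2\le Cn$ and
$$\frac{\mathbf Z\mathbf Z^\top}k=I+O(\omega),\qquad\frac{\mathbf X_{(0)}\mathbf Z^\top}k=aI+O(\omega),\qquad\frac{\mathbf X_{(0)}\mathbf X_{(0)}^\top}k=(1+a^2)I+O(\omega)\tag{A.16}$$
in operator norm. In particular, $\operatorname{Cov}(\mathbf F,\mathbf Y)=O(\omega)$. On this event, Gaussian conditioning gives
$$\mathbf F\mid\mathcal D\sim\mathcal N(\mu_{\mathcal D},\,s_0I+\Gamma_{\mathcal D}),\qquad|\mu_{\mathcal D}|^2\le Cn\omega^2,\qquad\|\Gamma_{\mathcal D}\|_{\rm op}\le C\omega .\tag{A.17}$$

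**$\ell_2$ and $\ell_\infty$ separation.** Fix $\mathcal D$ in this event. When $h=0$, the matrix $\mathbf X_{(1)}$ is standard Gaussian. Under (A.14), its component $\mathbf X_{(1)}v$ has law $\mathcal N(h\mu_{\mathcal D},I+h^2\Gamma_{\mathcal D})$, and the orthogonal components are unchanged. Let $L_v$ be the likelihood ratio.

We use a Gaussian integral. Let $\ell$ be the density ratio of $\mathcal N(b,1+d)$ to $\mathcal N(0,1)$, where $|d|<1$. If $g,g'$ are jointly standard normal with correlation $\rho$, completing the square gives
$$\mathbb E\,\ell(g)\ell(g')=(1-\rho^2d^2)^{-1/2}\exp\{\rho b^2/(1-\rho d)\}.$$
For $|d|\le1/2$, this is at most $\exp\{|\rho|(d^2+2b^2)\}$. Apply it in an eigenbasis of $\Gamma_{\mathcal D}$, with $\rho=v^\top v'$. Since $n\omega^2\le Cn_*$, for small $h$ we obtain
$$\mathbb E_0(L_vL_{v'}\mid\mathcal D)\le\exp(Ch^2n_*|v^\top v'|).\tag{A.18}$$

For part 2, draw $v$ uniformly from $\{\pm t_1^{-1/2}\}^{t_1}$, and take $h^2=\epsilon\min\{1,\sqrt t/n_*\}$ with $\epsilon$ small. For independent draws, $\sqrt{t_1}\,v^\top v'$ is sub-Gaussian with an absolute constant. By (A.18), the $\chi^2$ divergence of the mixture is at most $C\epsilon$.

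For part 3, draw $v$ uniformly from the coordinate vectors, and take $h^2=\epsilon\min\{1,\log(et)/n_*\}$. The divergence is then at most $\{(et)^{C\epsilon}-1\}/t_1\le C'\epsilon$.

In both cases, the null and alternative mixtures are within total variation distance $C\sqrt\epsilon+Ce^{-n/2}$. Restricting the prior to $|u|\le2$ changes this by at most $2e^{-n/2}$. For small $\epsilon$ and large $n$, the average power is therefore at most $\alpha+\delta$. Some alternative in the prior has no larger power, and (A.15) gives its separation.

**A specified direction.** Replace (A.14) by two models in which all coordinates of $X_{(1)}$ other than $X_j$ are independent standard normals. With independent noise terms, put
$$\text{null: }X_j=hu^\top X_{(0)}+\mathcal N(0,1-s_1h^2),\qquad\text{alternative: }X_j=ha^2\eta+\mathcal N(0,1-s_2h^2),$$
where $s_1=1+a^2-a^4/(1+a^2)$ and $s_2=a^6/(1+a^2)$.

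Both laws lie in $\mathcal P(M_0)$ when $|u|\le2$. The first satisfies $H_0$, because $\eta$ is independent of all covariates. In the second, $X_j$ is independent of the other covariates, no edge lies inside $\mathcal T$, and $\nu=ha^2e_j$.

By (A.16), the conditional covariances of $\mathbf X_{(0)}u$ and $a^2\boldsymbol\eta$ given $\mathcal D$ are $s_1I+O(\omega)$ and $s_2I+O(\omega)$. So both conditional laws of the column $\mathbf X_j$ are Gaussian with covariance $I+O(h^2\omega)$, and their means differ by $h\mu_{\mathcal D}$. Their Kullback–Leibler divergence is at most
$$C(h^2|\mu_{\mathcal D}|^2+nh^4\omega^2)\le Ch^2n_* .$$
Take $h^2=\epsilon\min\{1,1/n_*\}$, apply Pinsker's inequality, and conclude as before.

**The case $k<n$.** Here $n\le(1+2\Delta)n_*$. Use no matched pairs, and put $Y=\eta$, $F=-a^2Y$ and $s_0=0$ in (A.14). Equation (A.15) still holds. With $\mathcal D=\mathbf Y$, we have $\mu_{\mathcal D}=-a^2\mathbf Y$ and $\Gamma_{\mathcal D}=0$, so (A.18) holds on $\{|\mathbf Y|^2\le Cn\}$. Parts 2 and 3 follow as above, and part 1 follows by fixing $v=e_j$. ∎

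### A.5 Proof of Corollary 1

The vector $X'$ satisfies (1.2) with the same $V$ and $A$. Under $H_0$, the residuals of $X_{\mathcal T}$ and $\tilde X_{\mathcal T}$ in (1.2) are independent of $(X_{\mathcal S},\tilde X_{\mathcal S},Y,\zeta)$. Hence $(X',Y')$ satisfies $H_0$, and Proposition 2 gives the level.

Now let $X$ be Gaussian and $Y\in[0,1]$. Then $X'$ has covariance $\Sigma$, $\operatorname{Var}(Y')\le5/4$, and the new signal vector is $\nu/\sqrt2$. It remains to write $Y'$ as a Lipschitz function of $X'$ and independent noise. We use the Gaussian smoothing bound of Bakry and Ledoux (1996), with its short derivation.

Let $F_0$ and $\varphi$ be the standard normal distribution function and density. Put $F(y\mid x)=\mathbb P(Y'\le y\mid X'=x)$ and $b=F_0^{-1}\{F(y\mid x)\}$. Given $X'=x$, we have $X=(x+\Sigma^{1/2}g)/\sqrt2$ with $g$ standard normal. Thus $F(y\mid x)=\mathbb E\,\psi(x+\Sigma^{1/2}g)$ for a function $\psi$ with values in $[0,1]$, and
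$$\nabla_xF=\Sigma^{-1/2}\,\mathbb E\{g\,\psi(x+\Sigma^{1/2}g)\}.$$
Among such functions with a given mean, the norm of the last expectation is maximised by the indicator of a half-space. Therefore $|\nabla_xF|\le\sqrt{M_0}\,\varphi(b)$.

Next, $\partial_yF=\mathbb E\{\varphi(y-Y)\mid X'=x\}$. The ratio $r=\varphi/F_0$ is decreasing and $1$-Lipschitz, with $r(1/2)>1/2$. For $y\le1/2$, the inequalities $Y\ge0$ and $b\ge y-1$ give
$$\partial_yF\ge r(y)F,\qquad\varphi(b)=r(b)F\le\{r(y)+1\}F\le3r(y)F .$$
Hence $\partial_yF\ge\varphi(b)/3$. Replacing $(Y,y)$ by $(1-Y,1-y)$ gives the same bound for $y\ge1/2$.

By the implicit function theorem, the conditional quantile function $f(x,\varepsilon)=F^{-1}(\varepsilon\mid x)$ is $3\sqrt{M_0}$-Lipschitz in $x$. Moreover, $Y'=f(X',\varepsilon)$, where $\varepsilon=F(Y'\mid X')$ is uniform and independent of $X'$. The transformed law thus lies in $\mathcal P(3M_0)$, and Theorem 1 applies with $\lfloor n/2\rfloor$ observations. ∎
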